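# Delay Attacks on Real-Time Pricing with Deferrable Load: The Exact Threshold for Linear Time-Invariant Pricing Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time pricing (RTP) closes a feedback loop through smart meters, and an adversary can upset this loop by feeding old prices to some of them. Tan, Badrinath Krishna, Yau, and Kalbarczyk showed that their pricing algorithm survives every fixed delay that affects at most half of the consumers. Their consumers give up the load that a high price suppresses. This paper asks what replaces one half when a share of that load, at most $\kappa$, comes back later.

We use their linearized single-price market. All consumers share one deferral pattern, which the operator does not know and which may be arbitrarily long. For $0<\kappa<1$, the largest fraction of consumers under time-varying delays that market-clearing linear time-invariant algorithms can tolerate, at every ratio of demand slope to supply slope, is exactly

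$$\rho^*(\kappa)=\frac12\left(\sum_{n\ge0}\frac{n^n}{(n+1)^{n+1}}\,\kappa^n\right)^{-1}.$$

This value is below one half and tends to zero logarithmically as $\kappa\to1$. Fractional-order integrators, tuned to the market, attain it. The impossibility holds even against an adversary who only drops messages or holds them back for unbounded times. For fixed delays, we find the exact region of stability of the original algorithm and show that fractional integrators restore every fraction below one half.

## 1. Introduction

Under real-time pricing (RTP), the operator of a smart grid adjusts the electricity price in response to the observed gap between supply and demand. Consumers learn the price from smart meters. If the meters' clocks or communication links are compromised, some consumers respond to an old price, and the operator's corrections can turn into growing oscillations.

Tan et al. [1] introduced this *delay attack* and proved a reassuring bound. In their linearized market, an integral pricing algorithm remains stable if at most half of the consumers are delayed. The bound holds for every fixed delay and every ratio $h$ of demand slope to supply slope.

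Demand in that model has no memory. Yet a main purpose of RTP is to move consumption in time: a car that is not charged now will be charged later. Load shifting is among the factors that [1] leaves for future work. This suggests two questions. Does an honest majority still protect the market when suppressed load returns? If it does not, how large a compromised fraction can the best pricing algorithm withstand?

We answer both for linear time-invariant (LTI) algorithms in the linearized model. We assume that a share of at most $\kappa$ of the suppressed load returns, on a schedule that is common to all consumers, unknown to the operator, and of arbitrary length. Let $\rho$ be the compromised fraction. The following statements concern stability for all $h$.

- **The integral algorithm loses its guarantee, even under fixed delays.** We find its region of stability in closed form. At the default gain of [1], it is stable exactly when $\rho\le(1-\kappa^2)/(2-\kappa^2)$. If all load may return, no gain withstands any positive fraction.
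- **For fixed delays, a different algorithm repairs the loss.** A fractional-order integrator withstands any given $\rho<1/2$, even if all load returns.
- **For time-varying delays, no market-clearing LTI algorithm repairs it.** For $0<\kappa<1$, the exact limit is the number $\rho^*(\kappa)$ in the abstract.

For example, let $\kappa=0.99$. The default algorithm of [1] can then be destabilized by a fixed delay on 2% of the consumers. The best LTI algorithm withstands arbitrary delays on 20% of them, and none withstands 21%. We also give a criterion for each fixed $h$, which leaves only a case of equality undecided.

Section 2 discusses earlier work. Sections 3 and 4 describe the market and the pricing algorithms. Section 5 contains the main results. Section 6 treats an explicit algorithm and bounded deferral times, and Section 7 concludes. Two lemmas are proved in the appendix.

## 2. Related Work

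Roozbehani et al. [2] analyzed the volatility caused by the RTP feedback loop. Tan et al. studied scaling and delay attacks on this loop in [1] and in its journal version [3]. Giraldo et al. [4] extended the analysis to additive attacks and designed countermeasures, keeping the memoryless demand of [1]. Delay attacks on smart metering infrastructure are examined by Stoll et al. [5].

Demand that depends on the prices of other periods is standard in market modeling [6]. Zhou et al. [7] studied RTP stability with dynamic consumption and no adversary. Abdallah et al. [8] studied the cost of forged requests for time-elastic loads that the operator schedules directly. We know of no earlier bound on the tolerable fraction of delayed consumers that accounts for returning load.

Several of our tools come from other fields. The role of the $\ell^1$ norm in stability under time-varying perturbations is classical [9]. Producing divergence by choosing between two stored values is an idea from asynchronous iteration [10]. Lemma 1 adapts these ideas, in particular to an adversary who cannot reorder messages.

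The constants $n^n/(n+1)^{n+1}$ are familiar from bounds on differences of consecutive powers of an operator. Kalton et al. [11] used them to sharpen a theorem of Esterle, and proved sharpness with fractional integration of order tending to zero. Dungey [12] proved an $O(1/n)$ bound on these differences for the Sibuya distributions [13], which are the closed-loop responses of our algorithm. Fractional-order controllers are themselves well known [14]. Our contribution is to show that a sum of such differences governs the security of RTP, and to minimize that sum exactly over all market-clearing LTI algorithms.

## 3. Preliminaries

We identify a sequence $(A_k)_{k\ge0}$ with the formal series $A=\sum_k A_k\zeta^k$, where $\zeta=z^{-1}$ is a delay of one pricing period. All signals vanish at negative times. We write $\|A\|=\sum_k|A_k|$, and $A\in\ell^1$ if this norm is finite. We take $0^0=1$.

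Two standard facts are used. Multiplication by $A$ maps bounded sequences to bounded sequences if and only if $A\in\ell^1$. By Wiener's lemma, $A\in\ell^1$ has an inverse in $\ell^1$ if and only if it has no zero in $|\zeta|\le1$.

**Table 1: Summary of notation**

| Symbol | Meaning |
|---|---|
| $x_k$, $y_k$ | deviations of the true price and of the mean compromised price |
| $b_k$, $e_k$ | baseline deviation; scheduled supply minus demand |
| $h$ | ratio of demand slope to supply slope |
| $R$, $\kappa$ | deferral profile; bound on the share of load that returns |
| $\rho$, $\nu$ | compromised fraction; $\nu=\rho/(1-\rho)$ |
| $\theta$ | $(1-\rho)h/(1+(1-\rho)h)$ |
| $\eta$, $\alpha$ | gain of the integral algorithm; order of the fractional algorithm |

### 3.1 Operator and Suppliers

The operator announces one price $\lambda_k$ for period $k$. Suppliers receive it correctly and schedule $s(\lambda_k)$. As in [1], we linearize at an operating point $\lambda_o$. We write $x_k=\lambda_k-\lambda_o$ and $\dot s=\dot s(\lambda_o)>0$.

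### 3.2 Consumers

Let $w(\lambda)$ be the price-responsive demand. Put $\dot w=\dot w(\lambda_o)<0$ and $h=|\dot w|/\dot s$. If $\bar w$ is this demand at the lowest admissible price, then $\bar w-w(\lambda_k)$ is the load suppressed in period $k$. A share $r_i$ of it returns $i$ periods later. Without an attack, total demand is therefore an exogenous baseline plus

$$w(\lambda_k)+\sum_{i\ge1}r_i\big(\bar w-w(\lambda_{k-i})\big).$$

Fix $\kappa\in(0,1]$. A *profile* is a series $R=\sum_{i\ge1}r_i\zeta^i$ with $r_i\ge0$ and $\sum_i r_i\le\kappa$. The profile $R=0$ is the model of [1]. Every consumer follows the same profile, using the prices shown by its own meter.

The compromised consumers hold a share $\rho\in(0,1)$ of the slope $\dot w$. For identical consumers, this is their share of the population. Let $y_k$ be the slope-weighted mean of the price deviations they apply. Let $b_k$ be the deviation of the baseline from the level at which $\lambda_o$ clears the market. The linearized scheduling error is

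$$e=\dot s\,x+|\dot w|(1-R)\big((1-\rho)x+\rho y\big)-b. \tag{1}$$

Choose the unit of power so that $\dot s+(1-\rho)|\dot w|=1$. With $\nu$ and $\theta$ as in Table 1,

$$e=(1-\theta)x+\theta(1-R)(x+\nu y)-b. \tag{2}$$

All results below concern this linear system.

## 4. The RTP Problem and Pricing Algorithms

### 4.1 LTI Algorithms

An *LTI algorithm* sets $x=-Ce$, where $C$ is any real series with $C_0=0$. It may have infinite memory. It may depend on $h$, $\kappa$, and $\rho$, but not on the profile or the delays.

The algorithm is *market-clearing* if the constant input $b_k=1$ gives $e_k\to0$ when $R=0$ and there is no attack. Some such requirement is needed, since a price that never moves is trivially stable.

Put $T=C/(1+C)$ and $K=\theta T$. Then

$$(1-T)x=-Te. \tag{3}$$

Substituting (2) gives

$$x=Fb+Gy,\qquad F=\frac{T}{1-KR},\qquad G=-\nu\theta(1-R)F. \tag{4}$$

### 4.2 Integral and Fractional Algorithms

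The *integral algorithm* of [1] is

$$\lambda_k=\lambda_{k-1}-\frac{2\eta}{\dot s-\dot w}\,e_{k-1},\qquad 0<\eta<1.$$

The *fractional algorithm* of order $\alpha\in(0,1)$ is

$$\lambda_k=\lambda_o-\frac{1}{\dot s-(1-\rho)\dot w}\sum_{i\ge1}\binom{\alpha+i-1}{i}e_{k-i}.$$

In our units it has $C=(1-\zeta)^{-\alpha}-1$, so that

$$T=T_\alpha:=1-(1-\zeta)^\alpha.$$

The coefficients of $T_\alpha$ are nonnegative and sum to one.

## 5. Delay Attacks with Deferrable Load

### 5.1 Attack Models and Impact Metrics

In a *variable-delay attack*, compromised consumer $j$ applies the price $\lambda_{k-\tau_{j,k}}$ in period $k$. The integers $\tau_{j,k}\ge0$ are arbitrary. Thus $y_k$ is a convex combination of present and past values of $x$. Since zero delays are allowed, attacks on smaller fractions are included. We single out two special cases.

**Fixed-delay attack.** The delays do not depend on $k$. The attack of [1] is the case in which they are also equal.

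**In-order attack.** All compromised consumers have the same delay $\tau_k$, and $k-\tau_k$ is nondecreasing. The adversary only drops messages or holds them back, and each meter keeps the last price delivered. A meter that checks only signatures and increasing sequence numbers accepts such an attack. An example is the *frozen* attack $\tau_k=k$, for which $y=0$.

For a given profile and attack, the system is *stable* if every bounded $b$ produces a bounded $x$.

**Definition 1.** The *region of stability* $\mathrm{ROS}(\rho,\kappa)$ is the set of $\eta\in(0,1)$ for which the integral algorithm is stable for every $h>0$, every profile, and every fixed-delay attack.

**Definition 2.** Given $h$ and $\kappa$, an LTI algorithm *tolerates* $\rho$ if it is market-clearing and is stable for every profile and every variable-delay attack. The fraction $\rho$ is *tolerable* if some LTI algorithm tolerates it.

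### 5.2 Impact of Fixed Delays

#### 5.2.1 The Integral Algorithm

**Proposition 1.** *If $\nu^2+\kappa^2\ge1$, then $\mathrm{ROS}(\rho,\kappa)$ is empty. Otherwise it equals $(0,\bar\eta]$, where*

$$\bar\eta=\begin{cases}\dfrac1{1+\kappa},&\nu+\kappa\le1,\\[2ex]\dfrac{1-\kappa^2-\nu^2}{2(1-\kappa^2)(1-\nu)},&\nu+\kappa>1.\end{cases}$$

*The region is the same if all compromised consumers must have equal delays.*

*Proof.* Put $g=2\eta$ and $\beta=h/(1+h)$. A fixed-delay attack has $y=\Delta x$ with $\|\Delta\|=1$. Let $M=1-\rho+\rho\Delta$. By (1),

$$(1-\zeta Q)\,x=\frac{g\zeta b}{\dot s-\dot w},\qquad Q=(1-\beta)(1-g)+\beta(1-gM+gMR).$$

The system is stable exactly when $1-\zeta Q$ has no zero in $|\zeta|\le1$. We claim that $\eta\in\mathrm{ROS}(\rho,\kappa)$ if and only if

$$\mu:=\max_{|m-(1-\rho)|\le\rho}\big(|1-gm|+g\kappa|m|\big)\le1.$$

By convexity, this maximum over complex $m$ is attained on the boundary circle.

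If $\mu\le1$, then $|Q|\le(1-\beta)|1-g|+\beta<1$ on the closed disc, and the system is stable.

Suppose that $\mu>1$. For positive integers $p,q$, let $\tilde Q(u)$ be the polynomial obtained from $Q$ by setting $M=1-\rho+\rho u^p$ and $R=\kappa u^q$. The pairs $(\omega^p,\omega^q)$, with $\omega$ a root of unity, are dense in the torus. Hence we can choose $\omega,p,q$ and a large $h$ such that $|\tilde Q(\omega)|>1$. On the other hand, $|\tilde Q(0)|=|1-g(1-\beta\rho)|<1$.

We use a normal-families argument, as in [15], to show that $1-u\tilde Q(u)^L$ vanishes in the open disc for some $L\ge1$. Otherwise these functions have analytic $L$th roots there, and the roots are uniformly bounded. By Montel's theorem, a subsequence has an analytic limit. Its modulus is $1$ near $0$, so it is constant. But its modulus is $|\tilde Q|>1$ near $\omega$, a contradiction.

Take such a zero $u$ and put $\zeta=1/\tilde Q(u)$. Then $\zeta^L=u$, so $|\zeta|<1$ and $1-\zeta\tilde Q(\zeta^L)=0$. The common delay $pL$ and the profile $\kappa\zeta^{qL}$ therefore give instability. This proves the claim.

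It remains to solve $\mu\le1$. The point $m=1$ requires $g\le2/(1+\kappa)$, which we now assume. It implies $g\kappa|m|\le1$. If $\nu>1$, the circle contains a negative number, and $\mu>1$. So let $\nu\le1$.

On the circle, $2\operatorname{Re}m=(1+\nu)|m|^2+1-\nu$. Squaring $|1-gm|\le1-g\kappa|m|$ and putting $v=1/|m|$ gives the equivalent condition

$$g(1-\kappa^2)\le1+\nu-2\kappa v+(1-\nu)v^2 .$$

For $\nu=1$, this fails for large $v$. For $\nu<1$, the variable $v$ ranges over $[1,(1+\nu)/(1-\nu)]$, and the right side is least at $v=\max\{1,\kappa/(1-\nu)\}$.

If $\nu+\kappa\le1$, we recover $g\le2/(1+\kappa)$. Otherwise the condition is

$$g(1-\kappa^2)\le\frac{1-\kappa^2-\nu^2}{1-\nu}.$$

This has no positive solution if $\nu^2+\kappa^2\ge1$. In the remaining case it implies the condition at $v=1$, and it gives the stated $\bar\eta$. ∎

**Remark 1.** The default gain $\eta=1/2$ lies in the region exactly when $\nu\le1-\kappa^2$, that is, when $\rho\le(1-\kappa^2)/(2-\kappa^2)$.

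**Remark 2.** Instability does not require long delays. Take $\eta=1/2$, $R=\zeta^5$, and a delay of one period. The equation $\zeta Q=1$ reads

$$\beta\zeta^6\big[1+\rho(\zeta^{-5}-1)(1-\zeta)\big]=1.$$

At $\rho=0$ and $\beta=1$, it has the simple root $\mathrm e^{\mathrm i\pi/3}$, at which $(\zeta^{-5}-1)(1-\zeta)=\mathrm e^{\mathrm i\pi/3}$. The perturbed root thus satisfies $|\zeta|^{-6}=1+\rho/2-1/h+O(\rho^2+h^{-2})$. For any $c>2$, the fraction $\rho=c/h$ destabilizes the system when $h$ is large.

#### 5.2.2 The Fractional Algorithm

**Proposition 2.** *Let $\rho<1/2$ and $0<\alpha\le\frac18\sqrt{1-\nu^2}$. The fractional algorithm is stable for every $h$, every profile with $\kappa\le1$, and every fixed-delay attack. Moreover, $e_k\to0$ whenever $b_k$ converges.*

*Proof.* Put $S=(1-\zeta)^\alpha$ and $P=1-\theta+\theta(1-R)(1+\nu\Delta)$. By (2) and (3),

$$x=\frac{Tb}{S+TP},\qquad e=-\frac{Sb}{S+TP}.$$

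Since $S(1)=0$, both assertions follow if $S+TP$ has no zero in the closed disc.

Let $\varphi=\arccos\nu$. On the disc, $\operatorname{Re}(1-R)\ge0$ and $|\arg(1+\nu\Delta)|\le\pi/2-\varphi$. Hence $P\ne0$, $|\arg P|\le\pi-\varphi$, and $|P|\le4$. In particular, $\zeta=1$ is not a zero.

At any other zero, put $Z=1/S$ and $u=Z-1$. Then $u=-1/P$, so $|u|\ge1/4$ and $|\arg u|\ge\varphi$. Also $|Z|\ge2^{-1/8}$ and $|\arg Z|\le\pi\alpha/2\le\pi/16$.

If $\operatorname{Re}u\le0$, then $0.89<\operatorname{Re}Z\le1$ and $|\operatorname{Im}Z|\le\tan(\pi/16)<0.2$. This gives $|u|<1/4$, a contradiction. If $\operatorname{Re}u>0$, then

$$\sin|\arg u|\le\frac{1+|u|}{|u|}\cdot\frac{\pi\alpha}2\le\frac{5\pi\alpha}{2}<8\alpha\le\sin\varphi,$$

which contradicts $|\arg u|\ge\varphi$. ∎

### 5.3 Impact of Variable Delays

Let $f_0(u)=-u$, and let $f_n(u)=u^n(1-u)$ for $n\ge1$. Expanding (4) gives

$$G=\nu\sum_{n\ge0}R^nf_n(K). \tag{5}$$

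The terms can be read as echoes. A false price moves load into the future. When the load returns, the operator changes the price, which moves further load. An adversary who varies the delay can match the signs of all these echoes at once.

Let $a_n=n^n/(n+1)^{n+1}$, and let $V_n(\theta)$ be the total variation of $f_n$ on $[0,\theta]$. Thus $V_0(\theta)=\theta$, and for $n\ge1$,

$$V_n(\theta)=\begin{cases}\theta^n(1-\theta),&\theta\le n/(n+1),\\2a_n-\theta^n(1-\theta),&\theta>n/(n+1).\end{cases}$$

Define

$$\Phi(\kappa,\theta)=\sum_{n\ge0}\kappa^nV_n(\theta).$$

#### 5.3.1 A Fixed Demand-Supply Ratio

**Proposition 3.** *Fix $h>0$, $\kappa\in(0,1]$, and $\rho\in(0,1)$.*

*(a) If $\nu\Phi(\kappa,\theta)<1$, the fractional algorithm tolerates $\rho$ for all sufficiently small $\alpha$. Moreover, $e_k\to0$ whenever $b_k$ converges and $\min_j(k-\tau_{j,k})\to\infty$.*

*(b) If $\nu\Phi(\kappa,\theta)>1$, every market-clearing LTI algorithm is unstable under some in-order attack, for $R=0$ or for some $R=\kappa\zeta^N$. If the frozen attack is stable for all these profiles, then for some $N$ there is also an attack with bounded, eventually periodic delays under which one impulse in $b$ causes exponential growth.*

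The proof uses two lemmas, which are proved in the appendix.

**Lemma 1.** *Suppose that $F,G\in\ell^1$ and $\|G\|>1$.*

*(i) Some in-order attack makes the system unstable.*

*(ii) If also $\|G\|>|G(1)|$, there is a common, bounded, eventually periodic delay sequence under which one impulse in $b$ makes $\max_{l\le k}|x_l|$ grow exponentially in $k$.*

**Lemma 2.** *For each $n\ge0$ there is a constant $c_n$ such that*

$$\|f_n(\theta T_\alpha)\|\le V_n(\theta)+c_n\alpha^2$$

*for all $\theta\in[0,1]$ and $0<\alpha<1/(n+1)$.*

*Proof of Proposition 3(a).* Here $\|K\|=\theta$. Hence $\|F\|\le1/(1-\kappa\theta)$ and $\|f_n(K)\|\le2\theta^n$. By (5) and Lemma 2, for every $n_0$ and every $\alpha<1/(n_0+1)$,

$$\|G\|\le\nu\Big(\Phi(\kappa,\theta)+\alpha^2\sum_{n\le n_0}c_n+2\sum_{n>n_0}(\kappa\theta)^n\Big). \tag{6}$$

Choose $n_0$ large and then $\alpha$ small. The right side is then below one, and it does not depend on the profile.

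Since $G_0=0$, equation (4) gives

$$|x_k|\le\|F\|\sup_l|b_l|+\|G\|\max_{l<k}|x_l|.$$

By induction, $|x_k|\le\|F\|\sup_l|b_l|/(1-\|G\|)$. This proves stability.

Now let $b_k\to b_\infty$ and $\min_j(k-\tau_{j,k})\to\infty$. Put $x_\infty=F(1)b_\infty/(1-G(1))$. By (4),

$$\limsup|x_k-x_\infty|\le\|G\|\limsup|y_k-x_\infty|\le\|G\|\limsup|x_k-x_\infty|.$$

So $x$ and $y$ converge, and $e$ converges by (2). Taking limits in (3), with $T(1)=1$, gives $e_k\to0$. In particular, the algorithm is market-clearing. ∎

*Proof of Proposition 3(b).* The frozen attack is in-order, so we may assume that it is stable for $R=0$ and for every $R=\kappa\zeta^N$. Then $F,G\in\ell^1$ for these profiles. For $R=0$, this says that $T\in\ell^1$.

With $R=0$, no attack, and $b_k=1$, market clearing gives $e_k\to0$. By (2), $x_k\to1/(1+\nu\theta)\ne0$. Taking limits in (3) yields $T(1)=1$.

Thus $K(t)$ is a continuous real function on $[0,1]$, with $K(0)=0$ and $K(1)=\theta$. Every $A\in\ell^1$ satisfies

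$$\int_0^1|A'(t)|\,dt\le\sum_{k\ge1}|A_k|\int_0^1kt^{k-1}dt\le\|A\|.$$

Apply this to $A=f_n(K)$. Since $K(t)$ passes through all of $[0,\theta]$, we get

$$\|f_n(K)\|\ge V_n(\theta). \tag{7}$$

Take $R=\kappa\zeta^N$, fix $n_0$, and write $\operatorname{tail}_a(A)=\sum_{i\ge a}|A_i|$. In degrees below $(n_0+1)N$, only the terms $n\le n_0$ of (5) contribute. If each $f_n(K)$ is truncated to degrees below $N$, these terms have disjoint supports within that range. The triangle inequality and (7) therefore give

$$\|G\|\ge\nu\sum_{n\le n_0}\kappa^n\Big(V_n(\theta)-2\operatorname{tail}_N\big(f_n(K)\big)\Big). \tag{8}$$

Letting $N\to\infty$ and then $n_0\to\infty$ shows that $\liminf_N\|G\|\ge\nu\Phi(\kappa,\theta)>1$. In addition,

$$|G(1)|=\nu\theta\,\frac{1-\kappa}{1-\kappa\theta}\le\nu\theta<\nu\Phi(\kappa,\theta).$$

Both parts of Lemma 1 apply for large $N$. ∎

#### 5.3.2 All Demand-Supply Ratios

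The bound of [1] holds for all $h$. We can now identify its exact counterpart.

**Proposition 4.** *Let $0<\kappa<1$. The fraction $\rho$ is tolerable for every $h>0$ if and only if*

$$\rho\le\rho^*(\kappa)=\frac1{2\sum_{n\ge0}a_n\kappa^n}.$$

*If $\rho<\rho^*(\kappa)$, a single order $\alpha$ works for all $h$. As $\kappa\to1$,*

$$\rho^*(\kappa)\sim\frac{\mathrm e}{2\ln(1/(1-\kappa))}.$$

*For $\kappa=1$, the supremum of the tolerable fractions is asymptotic to $\mathrm e/(2\ln h)$ as $h\to\infty$.*

*Proof.* As $h\to\infty$, $\theta$ increases to $1$, and $\Phi(\kappa,\theta)$ increases strictly to

$$\Phi(\kappa,1)=1+2\sum_{n\ge1}a_n\kappa^n=\frac1{\rho^*(\kappa)}-1.$$

If $\rho\le\rho^*(\kappa)$, then $\nu\Phi(\kappa,\theta)<1$ for every finite $h$. If $\rho>\rho^*(\kappa)$, then $\nu\Phi(\kappa,\theta)>1$ for large $h$. Proposition 3 gives the equivalence. When $\rho<\rho^*(\kappa)$, we may replace $\theta$ by $1$ on the right of (6), and so choose $\alpha$ independently of $h$.

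The first asymptotic follows from $a_n=1/(\mathrm en)+O(n^{-2})$. For the second, note that $\theta>n/(n+1)$ exactly when $n<(1-\rho)h$, and that $\sum_n\theta^n(1-\theta)\le1$. Hence

$$\Phi(1,\theta)=\frac2{\mathrm e}\ln\big(1+(1-\rho)h\big)+O(1).$$

For $\rho=c/\ln h$, this gives $\nu\Phi(1,\theta)\to2c/\mathrm e$. Apply Proposition 3, noting that every fraction below a tolerable one is tolerable. ∎

**Table 2: Suprema of the fractions withstood for all $h$ (rounded)**

| Algorithm | Delays | $\kappa=0.5$ | $0.9$ | $0.99$ | $0.999$ |
|---|---|---|---|---|---|
| Integral, $\eta=1/2$ | fixed | 0.429 | 0.160 | 0.020 | 0.002 |
| Integral, any $\eta$ | fixed | 0.464 | 0.304 | 0.124 | 0.043 |
| Best LTI | variable | 0.422 | 0.298 | 0.201 | 0.150 |

**Remark 3.** Both deferral and variable delays are needed to push the limit below one half. Proposition 2 handles deferral with fixed delays. If $R=0$, the fractional algorithm has $\|G\|=\nu\theta<1$ for all $\rho\le1/2$, so it handles variable delays.

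**Remark 4.** The loss appears at moderate values of $h$. Since $\Phi(1,1/2)=1$, the fraction one half is tolerable at $\kappa=1$ when $h<2$, and is not tolerable when $h>2$.

**Remark 5.** Bounding the factors in (4) separately, with $\|K\|<1$, certifies only $\rho\le(1-\kappa)/2$. The much slower decay of $\rho^*$ comes from cancellation between $K^n$ and $K^{n+1}$.

## 6. Discussions

### 6.1 An Explicit Order

Proposition 3 uses small orders, which respond slowly. With $R=0$ and $y=0$, a step in the baseline leaves an error of order $k^{-\alpha}$. Order one half already comes within a constant factor of the optimum.

**Proposition 5.** *For $0<\kappa<1$ and every $h$, the fractional algorithm with $\alpha=1/2$ tolerates every*

$$\rho<\frac{\kappa}{2\ln(1/(1-\kappa))}.$$

*This bound is at least $\rho^*(\kappa)/\mathrm e$.*

*Proof.* Let $T=1-\sqrt{1-\zeta}$ and $n\ge1$. The partial sums of the coefficients of $T^n(1-T)$ are the coefficients of

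$$\frac{T^n}{\sqrt{1-\zeta}}=\sum_{m\ge0}p_m\zeta^{n+m},\qquad p_m=2^{-(2m+n)}\binom{2m+n}{m}.$$

This is a standard Catalan identity [16, Section 5.4]. We have $p_{m+1}\ge p_m$ exactly when $2m\le(n+1)(n-2)$, and $p_m\to0$. Hence $\|T^n(1-T)\|=2\max_mp_m$.

The number $\binom{2m+n}m$ is the smallest of the $n+1$ numbers $\binom{2m+n}l$ with $m\le l\le m+n$. So $p_m\le1/(n+1)$, and

$$\|f_n(\theta T)\|\le\theta^{n+1}\|T^n(1-T)\|+\theta^n(1-\theta)\le\frac{2\theta^{n+1}+1-\theta^{n+1}}{n+1}\le\frac2{n+1}.$$

By (5), $\|G\|\le\nu\big(\frac2\kappa\ln\frac1{1-\kappa}-1\big)<1$. The rest of the proof of Proposition 3(a) applies. The last assertion follows from $a_n\ge1/(\mathrm e(n+1))$. ∎

### 6.2 Bounded Deferral Times

Proposition 3(b) chooses the deferral time $N$ after the algorithm. An operator who knows a bound on $N$ is not subject to that impossibility. However, exceeding the threshold then forces the response $T$ to last for a time proportional to $N$.

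**Proposition 6.** *Suppose that $\nu\Phi(\kappa,\theta)>1$. There is $c=c(h,\kappa,\rho)>0$ with the following property. If a market-clearing LTI algorithm is stable under all in-order attacks for both $R=0$ and $R=\kappa\zeta^N$, then $\sum_{i\ge cN}|T_i|\ge c$.*

*Proof.* As before, $T\in\ell^1$, $T(1)=1$, and (8) holds. By Lemma 1(i), $\|G\|\le1$ for both profiles. For $R=0$, this gives $\|K\|\le1/\nu$.

Fix $n_0$ such that $\nu\sum_{n\le n_0}\kappa^nV_n(\theta)=1+\delta$ with $\delta>0$. By (8),

$$2\nu\sum_{n\le n_0}\operatorname{tail}_N\big(f_n(K)\big)\ge\delta.$$

If $j$ indices sum to at least $N$, one of them is at least $N/j$. Hence, for $1\le j\le n_0+1$,

$$\operatorname{tail}_N(K^j)\le j\nu^{1-j}\operatorname{tail}_{N/(n_0+1)}(T).$$

Each $f_n(K)$ is a signed sum of at most two such powers. So the last tail has a positive lower bound that depends only on $h$, $\kappa$, and $\rho$. ∎

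## 7. Conclusion

When suppressed load returns at unknown times, an honest majority no longer secures the linearized RTP loop. Against fixed delays, the weakness belongs to the integral algorithm, and fractional integration recovers every fraction below one half. Against variable delays, all market-clearing LTI algorithms share the weakness, and for $0<\kappa<1$ the exact limit over all demand-supply ratios is $\rho^*(\kappa)$.

### 7.1 Limitations and Future Work

The results concern a linearized market with one price, no price caps, and a common deferral profile. We have not simulated the nonlinear market. The impossibility does not cover nonlinear, time-varying, or learning algorithms. The in-order attack uses unbounded delays and is matched to a worst-case baseline. The bounded attack needs only one impulse, but it replays prices out of order. The case $\nu\Phi(\kappa,\theta)=1$ at a fixed $h$ remains open, as does the best tradeoff between the tolerated fraction and the speed of convergence.

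## Appendix

### A. Proof of Lemma 1

Put $\gamma=\|G\|$, and take $\operatorname{sgn}0=1$. Since $G\ne0$, equation (4) gives an index $j\ge1$ with $F_j\ne0$.

**Part (i).** A *history* is a finite initial segment of an in-order attack, together with inputs $|b_k|\le1$ for the same periods. A price issued during the history is *pending* if it is newer than the last price delivered.

Fix a history $H$. Call a pair $(m,d)$, with $d>0$, *reachable* if the following holds for every $\varepsilon>0$ and every finite sequence of signs $\sigma_1,\dots,\sigma_J$. Some extension of $H$ contains $J$ pending prices that, in order of issue, lie within $\varepsilon$ of

$$m+\sigma_1d,\ \dots,\ m+\sigma_Jd.$$

Let $y_*$ be the last price delivered in $H$. If it is held and $b=0$ from then on, then $x_k\to G(1)y_*$. Add impulses of size $\sigma_l\operatorname{sgn}F_j$ at late, widely separated times. The price $j$ periods after the $l$th impulse is then arbitrarily close to $G(1)y_*+\sigma_l|F_j|$. So $(G(1)y_*,|F_j|)$ is reachable.

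We claim that if $(m,d)$ is reachable, then so is $(G(1)m,\gamma d)$. Given $\varepsilon$ and $\sigma_1,\dots,\sigma_J$, choose $L$ and $\varepsilon'>0$ such that

$$\gamma\varepsilon'+2d\sum_{i>L}|G_i|<\varepsilon/2.$$

Extend $H$ to obtain $JL$ pending prices for $(m,d)$, with accuracy $\varepsilon'$, whose signs form the blocks

$$(\sigma_l\operatorname{sgn}G_L,\ \dots,\ \sigma_l\operatorname{sgn}G_1),\qquad l=1,\dots,J.$$

Set $b=0$ from now on, and write (4) as

$$x_k-G(1)m=(Fb)_k+\sum_{i\ge1}G_i(y_{k-i}-m).$$

Deliver the first of the $JL$ prices and hold it. Since $F,G\in\ell^1$, the contribution of all periods before the hold eventually stays below $\varepsilon/2$ in absolute value. Once it does, present the $JL$ prices in order, one per period, and hold the last for one more period.

Let $k$ be the period just after block $l$. For $i\le L$, the value $y_{k-i}-m$ is within $\varepsilon'$ of $\sigma_ld\operatorname{sgn}G_i$. All other values since the start of the hold satisfy $|y_{k-i}-m|\le d+\varepsilon'$. Hence

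$$|x_k-G(1)m-\sigma_l\gamma d|\le\frac\varepsilon2+\gamma\varepsilon'+2d\sum_{i>L}|G_i|<\varepsilon.$$

These $J$ new prices are pending, which proves the claim.

Since $\gamma>1$, every history has extensions containing arbitrarily large $|x_k|$. Choose nested histories such that the $n$th contains a value $|x_k|>n$. Their union is an in-order attack with bounded $b$ and unbounded $x$.

**Part (ii).** Choose $\delta>0$ such that $\gamma-5\delta>\max\{1,|G(1)|+5\delta\}$, and put $d_0=|F_j|/2$. Choose $L>j$ such that $\sum_{i>L}|G_i|\le\delta$ and $|F_i|\le\delta d_0$ for all $i\ge L$.

Let $b_0=\operatorname{sgn}F_j$ and $b_k=0$ for $k\ge1$. Deliver $x_0=0$ during the periods $k<L$. Put $u_0=x_j=2d_0$ and $v_0=x_0=0$.

Round $n\ge0$ consists of the $2L$ periods starting at $k_n=(2n+1)L$. For $1\le i\le L$, deliver $u_n$ in period $k_n+L-i$ if $G_i\ge0$, and deliver $v_n$ otherwise. Deliver the other of the two in period $k_n+2L-i$. Then set

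$$u_{n+1}=x_{k_n+L},\qquad v_{n+1}=x_{k_n+2L}.$$

The delays lie in $[0,3L)$ and have period $2L$ from round $1$ on.

Write $u_n=m_n+d_n$ and $v_n=m_n-d_n$. We show by induction that $d_n$ is increasing and $|m_n|\le d_n$. Initially $m_0=d_0$. If the assertion holds up to $n$, every price delivered through round $n$ has absolute value at most $2d_n$.

Split the sum in (4) at $i=L$. Completing the truncated sums of $G_i$ and $|G_i|$ costs at most $2\delta d_n$. The terms with $i>L$ contribute at most $2\delta d_n$, and the impulse contributes at most $\delta d_n$. Thus

$$|u_{n+1}-G(1)m_n-\gamma d_n|\le5\delta d_n,\qquad|v_{n+1}-G(1)m_n+\gamma d_n|\le5\delta d_n.$$

It follows that $d_{n+1}\ge(\gamma-5\delta)d_n$ and $|m_{n+1}|\le(|G(1)|+5\delta)d_n\le d_{n+1}$. This completes the induction and proves exponential growth. ∎

### B. Proof of Lemma 2

For $0<a\le1$, the coefficient of $\zeta^k$ in $(1-\zeta)^{a-1}$ is $\prod_{i\le k}(1-a/i)$. Hence $1-(1-\zeta)^a$ is the generating function of the time of the first success in independent trials, where trial $i$ succeeds with probability $a/i$.

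Put $S=(1-\zeta)^\alpha$ and $q_k=\prod_{i\le k}(1-\alpha/i)$. The numbers $q_k$ decrease from $q_0=1$ to $0$.

Let $1\le j\le n+1$ and take $a=j\alpha$, so that the generating function is $1-S^j$. Replace each success probability $j\alpha/i$ by $1-(1-\alpha/i)^j$. This changes it by at most $\binom j2\alpha^2/i^2$. After the change, the first success occurs at time $k$ with probability $q_{k-1}^j-q_k^j$.

The two sequences of trials can be coupled so that they differ with probability at most $\binom j2\alpha^2\pi^2/6$. The $\ell^1$ distance between the two laws is at most twice this probability. Therefore

$$\Big\|S^j-1-\sum_{k\ge1}(q_k^j-q_{k-1}^j)\zeta^k\Big\|\le2j^2\alpha^2. \tag{9}$$

The same inequality is trivial for $j=0$.

Write $p(u)=f_n(\theta(1-u))=\sum_{j\le n+1}p_ju^j$. Then $f_n(\theta T_\alpha)=p(S)$ and $p(1)=f_n(0)=0$. Combining the estimates (9) with the coefficients $p_j$ gives

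$$\|p(S)\|\le\sum_{k\ge1}|p(q_k)-p(q_{k-1})|+2\alpha^2\sum_jj^2|p_j|.$$

The first sum is at most the total variation of $p$ on $[0,1]$, which is $V_n(\theta)$. Each $p_j$ is a polynomial in $\theta$. So $2\sum_jj^2|p_j|$ is bounded on $[0,1]$ by a constant $c_n$. ∎
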